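\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}

\begin{document}

\title[Price equilibrium models without strong convexity]{Convergence of a bilevel algorithm for price equilibrium models without strong convexity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Hai, Muu and Quy proved that a gradient--Mann iteration converges to the equilibrium price minimizing a criterion $f$, provided that $f$, the cost and the tax are strongly convex. We show that the whole sequence converges for a merely convex $f$ with bounded solution set if the data are semialgebraic or, more generally, definable in an o-minimal structure. No error bound is used, and the step sizes may decrease arbitrarily slowly. With a resolvent step, the cost and the tax may be merely convex too. Without definability, we determine exactly which smooth convex criteria give convergence in every model: $f$ must not be constant on a segment above its minimum value. If this condition fails and there are at least three commodities, then no method that queries supply and demand, even a randomized one, converges to a solution in every model.
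\end{abstract}

\maketitle

\section{Introduction}

Consider a market for $n$ commodities whose prices range over a closed convex set $P$. The supply $S(p)$ and the demand $D(p)$ are the solution sets of two convex programs, involving a cost $c$ and a tax $t$. Equilibrium prices solve the variational inequality for $F=S-D$ on $P$, and there may be many of them. Hai, Muu and Quy \cite{HMQ} select one by minimizing a function $f$ over the equilibrium set, using the iteration
\begin{equation}\label{it}
p^{k+1}=\lambda_kP_P\big(p^k-\alpha_k\nabla f(p^k)\big)+(1-\lambda_k)P_P\big(p^k-\eta F(p^k)\big).
\end{equation}
Their main theorem says that $\{p^k\}$ converges to the selected price if $f,c,t$ are differentiable and strongly convex, $\eta$ is small enough, and $\lambda_k,\alpha_k$ decrease to zero with $\sum\lambda_k\alpha_k=+\infty$. The proof also uses Lipschitz continuity of $\nabla f$. Results of the same kind are known for the hybrid steepest descent and sequential averaging methods \cite{Ya,SS}.

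Strong convexity excludes natural criteria, such as a price index $\langle w,p\rangle$ or the squared distance to target prices for only some of the commodities. For merely convex $f$, two kinds of results are known for related methods. The first gives only that the distance from $p^k$ to the solution set tends to zero, see \cite{OY,Ca,So}. The second gives convergence of $\{p^k\}$ under a summability condition that ties the step sizes to the growth of the lower-level function, see \cite{Ca,AC,Pe,BCCH} and Remark \ref{r1}.

In this paper we improve the theorem of \cite{HMQ} in two ways. First, we prove that \eqref{it} converges for convex $f$, with no such summability condition, when the data and the relation between $\lambda_k$ and $\alpha_k$ are definable (Theorem \ref{main}(iii)). Second, for general data we replace strong convexity of $f$ by a condition that is both sufficient and necessary. For $n\ge3$ it is necessary not only for \eqref{it} but for every method that queries supply and demand (Theorem \ref{neg} and Corollary \ref{cor}).

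Several earlier ideas enter the proofs. Comparison of a trajectory with a path of finite length goes back to \cite{ACo,BCo}, and o-minimality was applied to central paths in \cite{GP}. Lemma \ref{three} is in the spirit of the angle-boundedness studied in \cite{BH}. Part (i) of Theorem \ref{main} adapts the arguments of \cite{OY,Ca,So}, and part (ii) follows easily from it. The negative result uses a resisting oracle \cite{NY}. Its closest relatives are the counterexamples of \cite{BP}, which concern particular single-level methods, and the hardness result of \cite{ZCXZ}, which concerns a prescribed finite number of steps. To our knowledge, Theorem \ref{main}(iii) and Theorem \ref{neg} are new.

Section 2 collects definitions and three lemmas, and Section 3 describes the model. Section 4 states the algorithm and proves its convergence. Section 5 contains the sharpness results.

\section{Preliminaries}

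We write $P_C$ for the metric projection onto a closed convex set $C$ and $N_C$ for its normal cone. A function $g$ is strongly convex with modulus $\mu>0$ if $g-\frac\mu2\|\cdot\|^2$ is convex. The following facts are standard, see \cite{BC}.

(F1) If $h:\R^n\to\R$ is convex and $\nabla h$ is $\ell$-Lipschitz, then
$$h(y)\ge h(x)+\langle\nabla h(x),y-x\rangle+\frac1{2\ell}\|\nabla h(y)-\nabla h(x)\|^2\quad\forall x,y.$$
If $\ell\le2$, the mapping $I-\nabla h$ is nonexpansive.

(F2) A proper lower semicontinuous convex function $g$ is strongly convex with modulus $\mu$ if and only if its conjugate $g^*$ is finite and has a $1/\mu$-Lipschitz gradient.

(F3) For every proper lower semicontinuous convex $g$ we have $(I+\partial g)^{-1}=I-\nabla h$, where the Moreau envelope $h$ of $g$ is convex and has a $1$-Lipschitz gradient. In particular $P_C$ has this form.

An \emph{o-minimal structure} is a family of subsets of the spaces $\R^m$, called \emph{definable} sets, with the following properties. It contains the semialgebraic sets. It is closed under Boolean operations, products and coordinate projections. Its subsets of $\R$ are finite unions of points and intervals. A mapping is definable if its graph is. Every set described by a first-order formula in terms of definable sets is definable. Hence gradients, partial maxima, sets of minimizers and lexicographically least points of compact sets, formed from definable data, are definable.

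The semialgebraic sets form such a structure. A larger one, $\R_{\rm an,exp}$, contains $\exp$, $\log$, all real powers, and the restrictions of analytic functions to compact boxes \cite{DM}. Below, ``definable'' refers to one fixed o-minimal structure.

\begin{lemma}\label{mono}
Let $z:(0,\bar\tau]\to\R^n$ be bounded and definable, and let $\{\tau_k\}\subset(0,\bar\tau]$ be nonincreasing with limit $0$. Then $\sum_k\|z(\tau_{k+1})-z(\tau_k)\|<+\infty$.
\end{lemma}

\begin{proof}
By the monotonicity theorem \cite{DM}, each coordinate of $z$ is monotone on some interval $(0,\epsilon)$. It is also bounded.
\end{proof}

The next lemma takes the place of the usual Fej\'er argument. Its point is that \eqref{o2} is assumed only along the sequence itself, and not at any fixed $z$.

\begin{lemma}\label{opial}
Let $K\subset\R^n$ be compact and definable. Let $G:K\times(0,\bar\tau]\to[0,+\infty)$ be definable and continuous in its first variable, and let $\{\tau_k\}$ be as in Lemma \ref{mono}. Suppose that $\{x^k\}\subset K$ satisfies
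\begin{gather}
\|x^{k+1}-z\|^2\le\|x^k-z\|^2+G(z,\tau_k)\quad\forall z\in K,\ \forall k,\label{o1}\\
\sum_kG(x^k,\tau_k)<+\infty.\label{o2}
\end{gather}
Then $\{x^k\}$ converges.
\end{lemma}

\begin{proof}
Let $\Gamma$ be the compact set of cluster points of $\{x^k\}$, and fix $\delta>0$. Cover $\Gamma$ by finitely many open balls of radius $\delta$ with centers in $\Gamma$. Let $K'$ be the intersection of $K$ with the union of their closures. Then $K'$ is compact and definable, and $x^k\in K'$ for all large $k$.

Let $z(\tau)$ be the lexicographically least minimizer of $G(\cdot,\tau)$ on $K'$, and put $z^k=z(\tau_k)$. By Lemma \ref{mono}, $\sum\|z^{k+1}-z^k\|<+\infty$, so $z^k$ tends to some $\bar z\in K'$. For large $k$ we have $G(z^k,\tau_k)\le G(x^k,\tau_k)$, so $\sum G(z^k,\tau_k)<+\infty$. By \eqref{o1},
$$\|x^{k+1}-z^{k+1}\|^2\le\|x^k-z^k\|^2+G(z^k,\tau_k)+2\diam(K)\,\|z^{k+1}-z^k\|.$$
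The last two terms are summable. Therefore $\|x^k-z^k\|$ has a limit, and so does $\|x^k-\bar z\|$. Since $\bar z$ is within $\delta$ of a cluster point, this limit is at most $\delta$. Thus $\diam\Gamma\le2\delta$, and $\delta$ was arbitrary.
\end{proof}

The mapping in \eqref{it} is in general not a gradient step for any function. The following three-point inequality will supply \eqref{o2} nevertheless.

\begin{lemma}\label{three}
Let $1\le\ell<2$, $\nu=2/\ell-1$ and $C_\ell=1+4/\nu^2$. Let $U$ be a convex combination of mappings of the form $(I-\nabla h_2)\circ(I-\nabla h_1)$, where $h_1,h_2:\R^n\to\R$ are convex with $\ell$-Lipschitz gradients. If $Uy=y$, then
\begin{equation}\label{t0}
\|Ux-z\|^2-\|x-z\|^2\le C_\ell\big(\|z-y\|^2-\|Uz-y\|^2\big)\quad\forall x,z\in\R^n.
\end{equation}
\end{lemma}

\begin{proof}
We prove that for all $x,y,z$, whether or not $y$ is a fixed point,
\begin{equation}\label{t1}
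\|Ux-Uy-(z-y)\|^2+C_\ell\|Uz-Uy\|^2\le\|x-z\|^2+C_\ell\|z-y\|^2.
\end{equation}
The left side is convex in $U$, so it suffices to treat $U=(I-\nabla h_2)\circ(I-\nabla h_1)$. Put $y_1=y$ and $y_2=y-\nabla h_1(y)$. Replacing $h_i$ by $h_i(y_i+\cdot)-\langle\nabla h_i(y_i),\cdot\rangle$ replaces $U$ by $U(y+\cdot)-Uy$. We may therefore assume that $y=0$ and $\nabla h_1(0)=\nabla h_2(0)=0$.

Let $h$ be $h_1$ or $h_2$. For $x,w\in\R^n$ put
$$a=\nabla h(x),\qquad b=\nabla h(w),\qquad d=\|w\|^2-\|w-b\|^2=2\langle b,w\rangle-\|b\|^2.$$
Adding (F1) for the pairs $(x,w)$, $(w,0)$ and $(0,x)$ gives
$$2\langle a,w-x\rangle+(1+\nu)\big(\|a\|^2+\|b\|^2-\langle a,b\rangle\big)\le d+\|b\|^2.$$
The choice $x=0$ shows that $\nu\|b\|^2\le d$. For arbitrary $x$ and $z$, since $0<\nu\le1$, we get
\begin{align}
\|x-a-z\|^2-\|x-z\|^2&=2\langle a,w-x\rangle+2\langle a,z-w\rangle+\|a\|^2\notag\\
&\le d-\nu\|a\|^2+\langle a,(1+\nu)b+2(z-w)\rangle\notag\\
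&\le d+\frac1{4\nu}\|(1+\nu)b+2(z-w)\|^2\notag\\
&\le\Big(1+\frac2{\nu^2}\Big)d+\frac2\nu\|z-w\|^2.\label{t2}
\end{align}
Now let $x'=x-\nabla h_1(x)$, $z'=z-\nabla h_1(z)$, $d_1=\|z\|^2-\|z'\|^2$ and $d_2=\|z'\|^2-\|Uz\|^2$. Then $d_1,d_2\ge0$ and $\|z-z'\|^2\le d_1/\nu$. Apply \eqref{t2} to $h_1$ at $x$ with $w=z$, and to $h_2$ at $x'$ with $w=z'$. Adding the results, we obtain
$$\|Ux-z\|^2-\|x-z\|^2\le\Big(1+\frac2{\nu^2}\Big)(d_1+d_2)+\frac2{\nu^2}d_1\le C_\ell\big(\|z\|^2-\|Uz\|^2\big),$$
which is \eqref{t1}.
\end{proof}

\section{The model}

Let $P\subset\R^n$ and $X\subset\R^n_+$ be nonempty closed convex sets. The cost $c$, the tax $t$ and the negative $-u$ of the utility are finite, convex and lower semicontinuous on $X$. Given $M>0$, we suppose that $Y=\{x\in X:u(x)\ge M\}$ is nonempty. As in \cite{HMQ},
$$S(p)=\operatorname*{argmax}_{x\in X}\{\langle p,x\rangle-c(x)\},\qquad D(p)=\operatorname*{argmin}_{x\in Y}\{\langle p,x\rangle+t(x)\},$$
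and $F=S-D$. The equilibrium set is $E=\{p\in P:0\in F(p)+N_P(p)\}$, which we assume to be nonempty. We consider two types of model, each with its own mapping $T$.

\smallskip
(M1) The functions $c$ and $t$ are strongly convex with moduli $\mu_c$ and $\mu_t$. We put $L=1/\mu_c+1/\mu_t$, choose $0<\eta\le2/L$, and let $T=P_P\circ(I-\eta F)$.

(M2) The set $X$ is compact, and $c,t$ are merely convex. We choose any $\eta>0$ and let $T=(I+\eta(F+N_P))^{-1}$.
\smallskip

The theorem of \cite{HMQ} concerns (M1) with differentiable $c,t$ and $\eta\le\min\{\mu_c,\mu_t\}$. Note that $\min\{\mu_c,\mu_t\}\le2/L$, with equality only if $\mu_c=\mu_t$.

In both cases the \emph{potential}
$$\varphi(p)=\max_{x\in X}\{\langle p,x\rangle-c(x)\}+\max_{x\in Y}\{-\langle p,x\rangle-t(x)\}$$
is finite and convex, and $\partial\varphi=F$. Hence $E$ is the set of minimizers of $\varphi$ on $P$. We denote the minimum by $\varphi^*$. In case (M1), $F=\nabla\varphi$ is $L$-Lipschitz by (F2). By (F1) and (F3), $T:\R^n\to P$ is nonexpansive in both cases, and its fixed point set is $E$.

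\begin{lemma}\label{env}
The function $e(p)=\min_{r\in P}\{2\eta(\varphi(r)-\varphi^*)+\|p-r\|^2\}$ is finite, convex and nonnegative on $\R^n$, and its zero set is $E$. Moreover,
$$e(p)\le\|p-z\|^2-\|Tp-z\|^2+2\|p-Tp\|^2\quad\forall p\in\R^n,\ z\in E.$$
\end{lemma}

\begin{proof}
The first assertion holds because $e/2$ is a Moreau envelope. Let $r=Tp$. In case (M1), smoothness and convexity give
$$\varphi(r)-\varphi(z)\le\langle F(p),r-z\rangle+\tfrac L2\|p-r\|^2,$$
while $\eta\langle F(p),r-z\rangle\le\langle p-r,r-z\rangle$ by the projection inequality. In case (M2), the subgradient inequality gives $\eta(\varphi(r)-\varphi(z))\le\langle p-r,r-z\rangle$. So in both cases
$$2\eta(\varphi(r)-\varphi^*)\le2\langle p-r,r-z\rangle+2\|p-r\|^2=\|p-z\|^2-\|r-z\|^2+\|p-r\|^2.$$
It remains to add $\|p-r\|^2$ to both sides.
\end{proof}

\section{The bilevel algorithm and its convergence}

Let $f:\R^n\to\R$ be convex with an $L_f$-Lipschitz gradient, and consider
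\begin{equation}
\min\{f(p):p\in E\}.\tag{BOP}
\end{equation}
We denote its solution set by $\Omega$ and its optimal value by $f^*$. The following algorithm is that of \cite{HMQ}, with weaker requirements on the parameters.

\medskip
\noindent ALGORITHM

\emph{Initialization.} Take $p^1\in P$, $\lambda_k\in[0,1]$ and $\alpha_k>0$ with
\begin{equation}\label{steps}
\limsup_{k\to\infty}\lambda_k<1,\qquad\alpha_k\to0,\qquad\sum_k\lambda_k\alpha_k=+\infty.
\end{equation}

\textbf{Iteration} $k=1,2,\dots$ Set
$$q^k=P_P\big(p^k-\alpha_k\nabla f(p^k)\big),\qquad p^{k+1}=\lambda_kq^k+(1-\lambda_k)Tp^k.$$

\medskip
We omit the stopping test $p^k=q^k=p^{k+1}$ of \cite{HMQ}, since for $\lambda_k<1$ it implies that the sequence is constant from then on. We shall use the following condition, which every strictly convex $f$ satisfies.

\smallskip
(S) \emph{If $f$ is constant on a nondegenerate segment of $P$, then its value there is $\inf_Pf$.}

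\begin{theorem}\label{main}
Consider a model of type {\rm(M1)} or {\rm(M2)} for which $\Omega$ is nonempty and bounded.

{\rm(i)} We have $\dist(p^k,\Omega)\to0$.

{\rm(ii)} If {\rm(S)} holds, then $\{p^k\}$ converges to a solution of {\rm(BOP)}.

{\rm(iii)} Suppose that $P,X,c,t,u,f$ are definable, that $\{\alpha_k\}$ is nonincreasing, and that $\lambda_k=\theta(\alpha_k)$ for a definable function $\theta:(0,\alpha_1]\to[0,1]$. In case {\rm(M1)} let $\eta<2/L$. Then $\{p^k\}$ converges to a solution of {\rm(BOP)}, whether or not {\rm(S)} holds.
\end{theorem}

\begin{proof}
After discarding finitely many terms, we may assume that $\lambda_k\le\bar\lambda<1$. For $0\le\lambda\le\bar\lambda$ and $\alpha>0$ put
$$Q_\alpha=P_P\circ(I-\alpha\nabla f),\qquad U_{\lambda,\alpha}=\lambda Q_\alpha+(1-\lambda)T.$$
The set $\Omega$ is compact and convex.

\emph{Step 1. A basic inequality.} Let $p\in P$, $z\in\Omega$, $g=\nabla f(p)$ and $q=Q_\alpha p$. We have
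\begin{align*}
\|U_{\lambda,\alpha}p-z\|^2&=\lambda\|q-z\|^2+(1-\lambda)\|Tp-z\|^2-\lambda(1-\lambda)\|q-Tp\|^2,\\
\|q-z\|^2&\le\|p-z\|^2-2\alpha(f(p)-f^*)+\alpha^2\|g\|^2,\\
\|q-Tp\|^2&\ge\tfrac12\|p-Tp\|^2-\alpha^2\|g\|^2,
\end{align*}
where the last line uses $\|q-p\|\le\alpha\|g\|$. Since $\|Tp-z\|\le\|p-z\|$, Lemma \ref{env} gives
$$\|p-z\|^2-\|Tp-z\|^2+\tfrac\lambda2\|p-Tp\|^2\ge\tfrac\lambda4e(p).$$
With $\kappa=(1-\bar\lambda)/8$, these relations yield
\begin{equation}\label{basic}
\|U_{\lambda,\alpha}p-z\|^2\le\|p-z\|^2-2\lambda\alpha\Big(f(p)-f^*+\frac\kappa\alpha e(p)-\alpha\|\nabla f(p)\|^2\Big).
\end{equation}

\emph{Step 2. Proof of} (i). Fix $\delta>0$. At every point of the compact set $\{p\in\R^n:\dist(p,\Omega)=\delta\}$, either $e(p)>0$ or $f(p)>f^*$. By compactness there are $N,\sigma>0$ such that $H:=f-f^*+Ne\ge\sigma\delta$ on this set. The function $H$ is convex and vanishes on $\Omega$. Considering it on the segment from $P_\Omega(p)$ to $p$, we find that
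\begin{equation}\label{grow}
H(p)\ge\sigma\dist(p,\Omega)\quad\text{whenever }\dist(p,\Omega)\ge\delta.
\end{equation}
Let $b=\max_\Omega\|\nabla f\|$. For such $p$, (F1) at $P_\Omega(p)$ and \eqref{grow} give
\begin{equation}\label{grad}
\|\nabla f(p)\|^2\le2b^2+4L_f\big(H(p)+b\dist(p,\Omega)\big)\le C\,H(p),
\end{equation}
with $C>0$ independent of $p$. If $\alpha\le\min\{\kappa/N,1/(2C)\}$, the bracket in \eqref{basic} is therefore at least $H(p)/2$. Hence
\begin{equation}\label{dec}
\dist^2(U_{\lambda,\alpha}p,\Omega)\le\dist^2(p,\Omega)-\sigma\delta\lambda\alpha\quad\text{if }p\in P,\ \dist(p,\Omega)\ge\delta.
\end{equation}
If instead $p\in P$ and $\dist(p,\Omega)<\delta$, then $\dist(U_{\lambda,\alpha}p,\Omega)\le\delta+\alpha\|\nabla f(p)\|$. This is at most $2\delta$ for small $\alpha$, uniformly in such $p$. Thus there is $\bar\alpha(\delta)>0$ such that, for $\alpha\le\bar\alpha(\delta)$ and $\lambda\le\bar\lambda$, inequality \eqref{dec} holds and $U_{\lambda,\alpha}$ maps
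$$K_\delta=\{p\in P:\dist(p,\Omega)\le2\delta\}$$
into itself. By \eqref{steps} and \eqref{dec}, $p^k\in K_\delta$ for all large $k$. This proves (i).

\emph{Step 3. Proof of} (ii). If $\Omega$ is a singleton, (i) suffices. Otherwise $f$ is constant on a nondegenerate segment of $\Omega$, so $f^*=\inf_Pf$ by (S). Then every $z\in\Omega$ is fixed by both $Q_\alpha$ and $T$. These mappings are nonexpansive for $\alpha L_f\le2$, so $\|p^k-z\|$ is eventually nonincreasing. By (i), some $z\in\Omega$ is a cluster point of $\{p^k\}$, and therefore $p^k\to z$.

\emph{Step 4. A path of fixed points.} Assume now the hypotheses of (iii). Replacing $\theta$ by $\min\{\theta,\bar\lambda\}$, we may suppose that $\theta\le\bar\lambda$. Put $K=K_1$ and $U_\alpha=U_{\theta(\alpha),\alpha}$. Choose $\bar\alpha\le\bar\alpha(1)$ in the domain of $\theta$ with $\bar\alpha L_f\le1$. After discarding further terms, we have $p^k\in K$ and $\alpha_k\le\bar\alpha$ for all $k$.

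The function $\varphi$, the mapping $T$, the sets $\Omega$ and $K$, and the mapping $(p,\alpha)\mapsto U_\alpha p$ are definable. For $\alpha\le\bar\alpha$, the continuous mapping $U_\alpha$ sends the compact convex set $K$ into itself. By Brouwer's theorem it has a fixed point in $K$. Let $y(\alpha)$ be the lexicographically least one, and put $y^k=y(\alpha_k)$. By Lemma \ref{mono},
\begin{equation}\label{path}
\sum_k\|y^{k+1}-y^k\|<+\infty.
\end{equation}

\emph{Step 5. Proof of} (iii). For $z\in K$ and $0<\alpha\le\bar\alpha$ define
$$G(z,\alpha)=\max_{x\in K}\big(\|U_\alpha x-z\|^2-\|x-z\|^2\big).$$
This function is definable and continuous in $z$. The choice $x=z$ shows that it is nonnegative. The choice $x=p^k$ shows that \eqref{o1} holds with $x^k=p^k$ and $\tau_k=\alpha_k$.

Let $\ell=\max\{1,\eta L\}<2$ in case (M1), and $\ell=1$ in case (M2). By (F3), both $Q_\alpha$ and $T$ have the form required in Lemma \ref{three}. So \eqref{t0} holds for $U_\alpha$, with a constant independent of $\alpha$. Taking $z=p^k$ and $y=y^k$ in it, we get
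\begin{align*}
G(p^k,\alpha_k)&\le C_\ell\big(\|p^k-y^k\|^2-\|p^{k+1}-y^k\|^2\big)\\
&\le C_\ell\big(\|p^k-y^k\|^2-\|p^{k+1}-y^{k+1}\|^2+2\diam(K)\,\|y^{k+1}-y^k\|\big).
\end{align*}
Summing and using \eqref{path} gives \eqref{o2}. By Lemma \ref{opial} the sequence $\{p^k\}$ converges, and by (i) its limit lies in $\Omega$.
\end{proof}

\begin{remark}\label{r1}
(i) Part (ii) contains the convergence theorem of \cite{HMQ}, and it needs neither monotonicity nor bounded variation of the parameters. For strongly convex $f$ it is enough that $\nabla f$ be Lipschitz on $P$. Indeed, $H$ then grows quadratically, so the bound $\|\nabla f(p)\|^2\le CH(p)$ in \eqref{grad} still holds for $p\in P$, and $\Omega$ is a singleton.

(ii) Part (iii) allows $\lambda_k=\alpha_k$ for any nonincreasing null sequence in $(0,1]$ with $\sum\alpha_k^2=+\infty$. For data in $\R_{\rm an,exp}$ it also allows $\lambda_k=(k+1)^{-a}$ and $\alpha_k=(k+1)^{-b}$ for all $a,b>0$ with $a+b\le1$. It makes no claim for unrelated sequences $\lambda_k,\alpha_k$, or for $\eta=2/L$.

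(iii) With $\epsilon_k=\lambda_k\alpha_k$, a typical form of the summability conditions mentioned in the introduction is
$$\sum_k\Big|\inf_P\big\{\varphi-\varphi^*+\epsilon_k(f-f^*)\big\}\Big|<+\infty.$$
Let $P$ be a small square centered at the origin of $\R^2$, and let $f(p)=p_2$. For $\varphi(p)=p_2^4$ the condition requires $\sum\epsilon_k^{4/3}<+\infty$. For $\varphi(p)=\exp(-1/p_2^2)$ it requires $\sum\epsilon_k/\sqrt{\log(1/\epsilon_k)}<+\infty$. The latter fails for all the power laws in (ii), including the choice $a=b=1/2$ used in \cite{HMQ}. Both potentials are definable in $\R_{\rm an,exp}$.
\end{remark}

\begin{remark}
The proof in \cite{HMQ} uses only that $T$ is nonexpansive. This property is not enough for part (iii), even if $T$ is polynomial. Let $P=\{(s,y)\in\mathbb C\times\R:|s|\le1,\ |y|\le1\}$, $f(s,y)=-y$, and
$$T(s,y)=(m(y)s,0),\qquad m(y)=1+\tfrac1{27}(iy^4-y^6).$$
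On $[-1,1]$ we have $|m|^2+|m'|^2\le1-\frac2{27}y^6+\frac{54}{27^2}y^6=1$, so $T$ is nonexpansive on $P$. Start at $(1,0)$ with $\lambda_k=\alpha_k=\frac12k^{-1/10}$. Then $0\le y_k\le\frac12$ and
$$y_{k+1}=\alpha_k(y_k+\alpha_k),\qquad s_{k+1}=\Big(1+\tfrac{1-\alpha_k}{27}(iy_k^4-y_k^6)\Big)s_k.$$
It follows that $\alpha_k^2\le y_{k+1}\le3\alpha_k^2$, so $\sum y_k^6<+\infty=\sum y_k^4$. Hence $|s_k|$ has a positive limit, while the argument of $s_k$ tends to infinity by vanishing increments. The cluster points fill a circle.
\end{remark}

\section{Sharpness results}

We now show that (S) cannot be weakened in Theorem \ref{main}(ii), and that definability cannot be dropped from Theorem \ref{main}(iii). For $n\ge3$, changing the algorithm does not help.

By a \emph{method} we mean the following. At step $k$ it chooses a query $\xi^k\in\R^n$. It receives $S(\xi^k)$, $D(\xi^k)$, and the value and all derivatives of $\varphi$ at $\xi^k$. It then outputs a point $p^k$. Queries and outputs are arbitrary measurable functions of a random seed and of the answers received so far. A procedure that makes several queries per iterate is included, since it can repeat its last output.

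\begin{theorem}\label{neg}
Let $P$ have nonempty interior and let $\mu_c,\mu_t>0$. Let $f:\R^n\to\R$ be convex and differentiable, and equal to a constant $f_0>\inf_Pf$ on a nondegenerate closed segment $J\subset P$. There is a family $\mathcal M$ of models of type {\rm(M1)}, with moduli $\mu_c,\mu_t$, with $C^\infty$ potentials and nonempty compact equilibrium sets, and differing only in the cost $c$, that has the following properties.

{\rm(i)} Let $n\ge3$. Suppose that a method achieves $\dist(p^k,\Omega)\to0$ in probability in every model of $\mathcal M$. Then in some model of $\mathcal M$, almost surely, every point of $J$ is a cluster point of $\{p^k\}$.

{\rm(ii)} Let $n$ be arbitrary and $\nabla f$ Lipschitz. Fix $p^1\in P$, $\eta\in(0,2/L]$ and parameters satisfying \eqref{steps}. Then in some model of $\mathcal M$, every point of $J$ is a cluster point of the sequence generated by the Algorithm.
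\end{theorem}

\begin{proof}
The equilibrium sets will be triangles with base $J$. An arbitrarily small change of the potential can shrink the triangle and move the solution of (BOP) close to any point of $J$. The third dimension serves to keep the queries off the triangle, so that this change is consistent with the earlier answers.

Choose an open ball $B\supset J$ so large that the open set
$$V=\{v\in B\cap\operatorname{int}P:f(v)<f_0\}$$
is nonempty. By convexity, $f\ge f_0$ on the line through $J$. So for $v\in V$ the set $\Delta(v)=\operatorname{conv}(J\cup\{v\})$ is a nondegenerate triangle in $B\cap P$.

\emph{Step 1. The models.} Let $h\in C^\infty(\R)$ vanish on $(-\infty,0]$, with $h''(s)$ proportional to $\exp(-s-1/s)$ for $s>0$ and $\int h''=1$. Given $v\in V$, write $\Delta(v)$ as the intersection of countably many closed balls with centers $o_i$ and radii $r_i>0$. Put
$$\psi_v(p)=\sum_i\epsilon_i\,h(\|p-o_i\|-r_i).$$
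Each function $h(\|p-o_i\|-r_i)$ is convex and smooth, its derivatives of each positive order are bounded, and it differs from $\|p\|$ by a bounded function. It vanishes with all its derivatives on the $i$th ball. Outside that ball it is positive and has a positive definite Hessian. We take $\epsilon_i>0$ decreasing fast enough. Then $\psi_v$ is convex and $C^\infty$, vanishes with all its derivatives on $\Delta(v)$, and is positive with positive definite Hessian elsewhere. We can also ensure that $\sup\|\nabla^2\psi_v\|<1/\mu_c$ and that $\psi_v-(\sum\epsilon_i)\|\cdot\|$ is bounded.

Fix $v_0\in V$, and let $r>0$ be such that $\psi_{v_0}-r\|\cdot\|$ is bounded. Let $\mathcal F$ be the set of nonnegative convex $C^\infty$ functions $\varphi$ that equal $\psi_{v_0}$ outside $B$, vanish with all their derivatives on $J$, and satisfy $\|\nabla^2\varphi\|\le1/\mu_c$ everywhere. It is complete for the metric
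$$\rho(\varphi,\tilde\varphi)=\sum_{m\ge0}2^{-m}\min\{1,\|\varphi-\tilde\varphi\|_{C^m}\}.$$
For $\varphi\in\mathcal F$, the domain of $\varphi^*$ is the closed ball of radius $r$ about $0$; here and in Remark \ref{quad}, $\varphi^*$ denotes the conjugate. By (F2), $\varphi^*$ is strongly convex with modulus $\mu_c$. Put $\bar x=(r,\dots,r)$, $X=\{x:\|x-\bar x\|\le r\}\subset\R^n_+$, and
$$c(x)=\varphi^*(x-\bar x),\qquad t(x)=\tfrac{\mu_t}2\|x-\bar x\|^2,\qquad u(x)=M-\|x-\bar x\|^2.$$
Then $Y=\{\bar x\}$, $D\equiv\bar x$ and $S=\bar x+\nabla\varphi$. The potential is $\varphi$, and $E=\{p\in P:\varphi(p)=0\}$ is compact and contains $J$. Let $\mathcal M$ be the family of these models.

Let $\mathcal G(v)$ consist of those $\varphi\in\mathcal F$ that have zero set $\Delta(v)$, have a positive definite Hessian off $\Delta(v)$, and satisfy $\sup\|\nabla^2\varphi\|<1/\mu_c$. Thus $\psi_{v_0}\in\mathcal G(v_0)$.

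We say that two functions \emph{agree on} $Z$ if their values and all their derivatives coincide at each point of $Z$. Induction on the steps of a method gives the following fact.

\smallskip
$(*)$ Suppose that $\varphi,\tilde\varphi\in\mathcal F$ agree on $Z$, and that for a given seed the first $k$ queries for $\varphi$ lie in $Z\cup J$. Then, for this seed, $\xi^1,\dots,\xi^{k+1}$ and $p^1,\dots,p^k$ are the same for $\varphi$ and $\tilde\varphi$.
\smallskip

\emph{Step 2. Moving the solution.} We claim that for $v\in V$, $m\in J$ and $\delta>0$, there is $v'\in V\cap\Delta(v)$ such that all minimizers of $f$ on $\Delta(v')$ are at distance less than $\delta$ from $m$.

The gradient $w$ of $f$ at the midpoint of $J$ is orthogonal to $J$. It is therefore a subgradient, and hence the gradient, at every point of $J$. Put $\omega=-\langle w,v-m\rangle\ge f_0-f(v)>0$. For $0<s\le1$ the point $v_s=m+s(v-m)$ lies in $V\cap\Delta(v)$, and $f(v_s)=f_0-s\omega+o(s)$ as $s\to0$. On the other hand,
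$$f\big((1-\beta)z+\beta v_s\big)\ge f_0-\beta s\omega\quad\forall z\in J,\ \beta\in[0,1].$$
So every minimizer on $\Delta(v_s)$ has $\beta\ge1-o(1)$, and the minimizers tend to $m$ uniformly. This proves the claim. By compactness and continuity of $f$, the stated property of the minimizers persists when $v'$ is moved slightly.

\emph{Step 3. Two perturbations.} Let $\varphi\in\mathcal G(v)$, and let $Z$ be compact and disjoint from $\Delta(v)$. Choose a smooth $\chi:\R^n\to[0,1]$ with compact support in $B\setminus Z$ and equal to $1$ on an open set $O\supset\Delta(v)$.

For $v'\in V\cap\Delta(v)$ and $s>0$, the \emph{cut} is
$$\varphi_s=\varphi+s\chi\psi_{v'}.$$
If $n\ge3$, let $R_s$ be the rotation by the angle $s$ that fixes the line through $J$ pointwise and turns $v$ towards a fixed direction orthogonal to the plane of $\Delta(v)$. The \emph{tilt} is
$$\varphi_s=(1-\chi)\varphi+\chi\cdot(\varphi\circ R_s^{-1}).$$
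The sets $\Delta(R_sv)\setminus J$, $0<s<\pi$, are pairwise disjoint.

In both cases $\varphi_s$ agrees with $\varphi$ on $Z$, and $\rho(\varphi_s,\varphi)\to0$ as $s\to0$. For small $s$, the cut belongs to $\mathcal G(v')$ and the tilt belongs to $\mathcal G(R_sv)$. Indeed, the new triangle lies in $O$. On $O$ the new function is $\varphi+s\psi_{v'}$ or $\varphi\circ R_s^{-1}$, which has the required properties there. On the compact set $\operatorname{supp}\chi\setminus O$, both $\varphi$ and the least eigenvalue of $\nabla^2\varphi$ have positive lower bounds, and these survive a small perturbation. Elsewhere nothing changes.

\emph{Step 4. Hiding the triangle.} Let $n\ge3$ and fix a method. Let $\varphi,v,Z$ be as in Step 3, and let $\delta>0$. We claim that there is $\tilde\varphi\in\mathcal G(\tilde v)$, with $(\tilde\varphi,\tilde v)$ arbitrarily close to $(\varphi,v)$, such that $\tilde\varphi$ agrees with $\varphi$ on $Z$ and
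\begin{equation}\label{hide}
\Pr\{\text{no query for }\tilde\varphi\text{ lies in }\Delta(\tilde v)\setminus J\}\ge1-\delta.
\end{equation}

We construct functions $\phi_k\in\mathcal G(w_k)$, increasing compact sets $W_k$ disjoint from $\Delta(w_k)$, and decreasing events $A_k$, such that on $A_k$ the first $k$ queries for $\phi_k$ lie in $W_k\cup J$. Start with $\phi_0=\varphi$, $w_0=v$, $W_0=Z$ and the sure event $A_0$.

Given these objects at stage $k$, let the random point $\xi$ be the $(k+1)$st query for $\phi_k$. By disjointness, the event $\{\xi\in\Delta(R_sw_k)\setminus J\}$ has positive probability for at most countably many $s\in(0,\pi)$. Choose a small $s$ for which it has probability zero. Let $w_{k+1}=R_sw_k$, and let $\phi_{k+1}$ be the corresponding tilt, agreeing with $\phi_k$ on $W_k$. Put
$$W_{k+1}=\{p:\|p\|\le N,\ \dist(p,\Delta(w_{k+1}))\ge1/N\},$$
where $N\ge k+1$ is so large that $W_k\subset W_{k+1}$ and $\Pr\{\xi\notin W_{k+1}\cup J\}\le2^{-k-1}\delta$. By $(*)$, the event $A_{k+1}=A_k\cap\{\xi\in W_{k+1}\cup J\}$ has the required property.

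Take the angles so small that the changes of $\phi_k$ and $w_k$ have arbitrarily small sums. Then $w_k\to\tilde v\in V$ and $\phi_k\to\tilde\varphi\in\mathcal F$, and the strict Hessian bound is kept. The limit vanishes on $\Delta(\tilde v)$ and agrees with $\phi_k$ on $W_k$ for every $k$. In particular, each $W_k$ is disjoint from $\Delta(\tilde v)$. Every point outside $\Delta(\tilde v)$ lies in some $W_k$, so $\tilde\varphi\in\mathcal G(\tilde v)$. By $(*)$, on $\bigcap A_k$ all queries for $\tilde\varphi$ lie in $J\cup\bigcup W_k$. Since $\Pr(\bigcap A_k)\ge1-\delta$, we obtain \eqref{hide}.

\emph{Step 5. Proof of} (i). Let $\delta_j=2^{-j}$, and let $\{m_j\}\subset J$ have every point of $J$ as a cluster point. Start with $\varphi_0=\psi_{v_0}$, $Z_0=\emptyset$ and $k_0=0$. Suppose that $\varphi_{j-1}\in\mathcal G(v_{j-1})$ and a compact set $Z_{j-1}$ disjoint from $\Delta(v_{j-1})$ have been chosen.

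Apply a cut with the vertex given by Step 2, and then apply Step 4. We obtain $\varphi_j\in\mathcal G(v_j)$ such that:
\begin{itemize}
\item $\varphi_j$ agrees with $\varphi_{j-1}$ on $Z_{j-1}$, and $\rho(\varphi_j,\varphi_{j-1})\le\delta_j$;
\item all solutions of (BOP) for $\varphi_j$ are within $\delta_j$ of $m_j$;
\item with probability at least $1-\delta_j$, no query for $\varphi_j$ lies in $\Delta(v_j)\setminus J$.
\end{itemize}
The first property implies that $Z_{j-1}$ is disjoint from $\Delta(v_j)$. By the hypothesis on the method, there is $k_j>k_{j-1}$ such that, for $\varphi_j$, we have $\|p^{k_j}-m_j\|\le2\delta_j$ with probability at least $1-\delta_j$. We can therefore choose a compact set $Z_j\supset Z_{j-1}$, disjoint from $\Delta(v_j)$, such that the run for $\varphi_j$ satisfies
\begin{equation}\label{event}
\xi^1,\dots,\xi^{k_j}\in Z_j\cup J\quad\text{and}\quad\|p^{k_j}-m_j\|\le2\delta_j
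\end{equation}
with probability at least $1-3\delta_j$.

The functions $\varphi_j$ converge to some $\varphi_\infty\in\mathcal F$, which agrees with $\varphi_j$ on $Z_j$ for every $j$. By $(*)$, the run for $\varphi_\infty$ also satisfies \eqref{event} with probability at least $1-3\delta_j$. By the Borel--Cantelli lemma, $\|p^{k_j}-m_j\|\to0$ almost surely. This proves (i).

\emph{Step 6. Proof of} (ii). For each fixed $k$, the iterate $p^k$ of the Algorithm depends continuously on $\varphi\in\mathcal F$. Repeat the construction of Step 5 with cuts only and with $Z_j=\emptyset$. By Theorem \ref{main}(i), there is $k_j>k_{j-1}$ with $\|p^{k_j}-m_j\|<2\delta_j$ for $\varphi_j$. By continuity, this inequality holds on a closed $\rho$-ball about $\varphi_j$ of positive radius. Take all later cuts so small that the functions stay in this ball. Then the limit $\varphi_\infty$ satisfies the inequality for every $j$.
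\end{proof}

\begin{corollary}\label{cor}
Let $P$ have nonempty interior, and let $f$ be convex with a Lipschitz gradient. Fix $\mu_c,\mu_t$, $\eta\in(0,2/L]$, $p^1\in P$ and parameters satisfying \eqref{steps}. Consider all models of type {\rm(M1)} with these moduli for which $\Omega$ is nonempty and bounded. The following are equivalent.

{\rm(a)} Condition {\rm(S)} holds.

{\rm(b)} In every such model, the Algorithm converges to a solution of {\rm(BOP)}.

\noindent If $n\ge3$, they are also equivalent to the following.

{\rm(c)} Some method that observes the model only through values of $S$ and $D$ converges almost surely to a solution of {\rm(BOP)} in every such model.
\end{corollary}

\begin{proof}
Theorem \ref{main}(ii) shows that (a) implies (b). The Algorithm is itself a method, so (b) implies (c). If (a) fails, Theorem \ref{neg}(ii) rules out (b), and Theorem \ref{neg}(i) rules out (c) for $n\ge3$.
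\end{proof}

\begin{remark}\label{quad}
The costs in $\mathcal M$ need not be differentiable, whereas those in \cite{HMQ} are. If $P$ is compact, we can make them quadratic by adding one commodity whose price is fixed at $1$. Take $\mu_c=1$, and for $\varphi\in\mathcal F$ put
$$c_0(x)=\max_{p\in P}\big\{\langle p,x-\bar x\rangle-\varphi(p)+\tfrac12\|x-\bar x-\nabla\varphi(p)\|^2\big\}.$$
Strong convexity of $\varphi^*$ gives $c_0\le c$ on $X$, with equality at $\bar x+\nabla\varphi(p)$ for $p\in P$. Together with the definition of $c_0$, this shows that $c_0$ and $c$ give the same supply and the same potential on $P$.

The function $g=c_0-\frac14\|\cdot\|^2$ is strongly convex with modulus $\frac12$. Its values and subgradients are bounded on $X$, uniformly in $\varphi$. Hence there are constants $C,\bar s$, independent of $\varphi$, such that $\gamma=\sqrt{g+C}$ satisfies $\|\zeta\|<\gamma(x)\le\bar s$ for all $x\in X$ and $\zeta\in\partial g(x)$. For $x'\in X$ it follows that
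$$\gamma(x')^2\ge\gamma(x)^2+\langle\zeta,x'-x\rangle+\tfrac14\|x'-x\|^2\ge\Big(\gamma(x)+\frac{\langle\zeta,x'-x\rangle}{2\gamma(x)}\Big)^2,$$
so $\gamma$ is convex on $X$.

Now use the production set $\{(x,s):x\in X,\ \gamma(x)\le s\le\bar s\}$ and the cost $\frac14\|x\|^2+s^2+s$. Center the quadratics $t$ and $u$ at $(\bar x,\bar s)$. At a price $(p,1)$ with $p\in P$, the potential is $\varphi(p)-C-\bar s$, and supply and demand are determined by $p$, $\varphi(p)$ and $\nabla\varphi(p)$. So the conclusions of Theorem \ref{neg} hold for these models, which satisfy the assumptions of \cite{HMQ} on $c$ and $t$, and for methods that observe $S$ and $D$ on $P\times\{1\}$.
\end{remark}

\noindent\textbf{Concluding remark.} For definable models, convexity of the smooth criterion $f$ and boundedness of the solution set are enough for the algorithm of Hai, Muu and Quy to converge, and its step sizes need not be adapted to the growth of the potential. For general models the exact requirement on $f$ is (S). When $P$ has nonempty interior and $n\ge3$, no method based on supply and demand queries converges for a larger class of criteria.

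\end{document}
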